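# A Short Proof of the Relations between Vector Variational Inequalities and Nondifferentiable Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many convex functions $\mathbb R^n\to\mathbb R$ and a convex constraint set, Lee and Lee related the properly efficient, efficient and weakly efficient solutions to vector variational inequalities with subdifferentials. We give a short, self-contained proof of their two theorems. One separation produces the weights and the subgradients together, and one minimization of each objective on a segment settles the Minty inequalities. No mean value theorem, scalarization theorem or subdifferential calculus is used.

**Mathematics Subject Classification (2000).** 90C25, 90C29, 65K10

**Key words:** Efficient solutions, Minty variational principle, Nondifferentiable convex vector optimization, Proper efficiency, Vector variational inequalities

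## 1. Introduction and preliminary results

For a convex function $g:\mathbb R^n\to\mathbb R$, write
$$\partial g(x)=\{\xi\in\mathbb R^n\mid \langle \xi,y-x\rangle\le g(y)-g(x)\ \ \forall y\in\mathbb R^n\}.$$
The minimizers of $g$ on a convex set can be recognized in two ways: by a subgradient at the candidate point (the Stampacchia inequality), or by the subgradients at the competing points (the Minty inequality). With several objectives the two tests no longer agree.

The problem studied here is
$$\text{(VP)}\qquad \text{Minimize } f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in D.$$
Throughout, each $f_i:\mathbb R^n\to\mathbb R$ is convex and $D\subset\mathbb R^n$ is convex, not necessarily closed. Put $P=\mathbb R^p_+\setminus\{0\}$ and $P^\circ=\operatorname{int}\mathbb R^p_+$. Inequalities between vectors are componentwise.

**DEFINITION 1.1.** Let $\bar x\in D$ and $u(x)=f(x)-f(\bar x)$. The point $\bar x$ is

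1. *efficient* if $u(x)\notin -P$ for all $x\in D$;
2. *properly efficient* if it is efficient and there is $M>0$ such that, whenever $x\in D$ and $u_i(x)<0$, some $j$ satisfies $u_j(x)>0$ and $-u_i(x)\le Mu_j(x)$;
3. *weakly efficient* if $u(x)\notin -P^\circ$ for all $x\in D$.

The corresponding sets are $\mathit{Eff}(\mathrm{VP})$, $\mathit{PrEff}(\mathrm{VP})$ and $\mathit{WEff}(\mathrm{VP})$. The notation $u=f-f(\bar x)$ is kept below.

Let $\partial f(x)=\partial f_1(x)\times\dots\times\partial f_p(x)$. For $\xi\in\partial f(x)$ and $d\in\mathbb R^n$, let $\xi[d]=(\langle\xi_1,d\rangle,\dots,\langle\xi_p,d\rangle)$. Each of the following problems from [1] asks for a point $\bar x\in D$ with the stated property, where $\lambda\in P$:
$$
\begin{array}{lll}
(\mathrm{VI})_\lambda & \exists\xi\in\partial f(\bar x)\ \ \forall x\in D: & \langle\lambda,\xi[x-\bar x]\rangle\ge0,\\
(\mathrm{MVI})_\lambda & \forall x\in D\ \ \exists\eta\in\partial f(x): & \langle\lambda,\eta[x-\bar x]\rangle\ge0,\\
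(\mathrm{VVI})_1 & \forall x\in D\ \ \forall\xi\in\partial f(\bar x): & \xi[x-\bar x]\notin-P,\\
(\mathrm{VVI})_2 & \exists\xi\in\partial f(\bar x)\ \ \forall x\in D: & \xi[x-\bar x]\notin-P,\\
(\mathrm{VVI})_3 & \forall x\in D\ \ \exists\xi\in\partial f(\bar x): & \xi[x-\bar x]\notin-P,\\
(\mathrm{MVVI}) & \forall x\in D\ \ \forall\eta\in\partial f(x): & \eta[x-\bar x]\notin-P.
\end{array}
$$
Replacing $-P$ by $-P^\circ$ in the last four gives $(\mathrm{WVVI})_1$, $(\mathrm{WVVI})_2$, $(\mathrm{WVVI})_3$ and $(\mathrm{WMVVI})$. Solution sets are denoted by $sol$.

Giannessi [2] proved $sol(\mathrm{MVVI})=\mathit{Eff}(\mathrm{VP})$ for differentiable convex objectives, and Lee [3] removed the differentiability. Lee and Lee [1] placed this equality in the two chains that are Theorems 2.1 and 2.2 below. For the first chain, their main result, they use Geoffrion's scalarization theorem [4], scalar optimality conditions for a weighted sum, and Lebourg's mean value theorem. The last of these gives $p$ different points, which they then merge two at a time. For the second chain they also use a weighted-sum theorem, a Gordan theorem and a minimax lemma.

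The Minty equality has been extended to pseudoconvex objectives [5–7] and to set-valued ones [8, 9]. The arguments closest to ours are those of [6, 8, 9], which study finitely many scalar functions along a segment by means of Dini derivatives and monotonicity properties.

In this paper both chains are derived from two short lemmas. The theorems are not new, and the contribution is the economy of the proof.

- Lemma 1.1 passes from proper or weak efficiency directly to $(\mathrm{VI})_\lambda$, with no intermediate scalar problem. It combines two known devices. One is the description of proper efficiency by the perturbed objectives $f_i+\varepsilon\sum_jf_j$, due to Podinovskij and Nogin (see [10, Proposition 8 and Corollary 7]). The other is to give each function its own copy of the variable before separating, as is commonly done to prove sum rules.
- Lemma 1.2 keeps the segment used in the earlier work, but needs only one minimizer of each objective on it. Derivatives, mean values and intervals of monotonicity are not needed. The saving over [6, 8, 9], which work in greater generality, is smaller than the saving over [1].

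We quote two textbook facts.

**(F1)** A convex function $\mathbb R^n\to\mathbb R$ is continuous and has a subgradient at every point [11, Corollary 10.1.1 and Theorem 23.4].

**(F2)** If $A\subset\mathbb R^N$ is nonempty and convex and $0\notin A$, then some nonzero linear functional is nonnegative on $A$ [11, Theorem 11.3].

**LEMMA 1.1.** *Let $\bar x\in D$ and $\varepsilon\ge0$ satisfy*
$$\max_i u_i(x)+\varepsilon\sum_j u_j(x)\ge0\qquad\forall x\in D.\tag{1.1}$$
*Then $\bar x\in sol(\mathrm{VI})_\lambda$ for some $\lambda\in P$, with $\lambda\in P^\circ$ if $\varepsilon>0$.*

*Proof.* Let $A$ consist of all points $(y_1-x,\dots,y_p-x,r)$ with $x\in D$, $y_1,\dots,y_p\in\mathbb R^n$, $r\in\mathbb R^p$ and
$$r_i>u_i(y_i)+\varepsilon\sum_ju_j(y_j),\qquad i=1,\dots,p.$$
This set is nonempty and convex, and (1.1) says that $0\notin A$. By (F2) there is $(a_1,\dots,a_p,\mu)\ne0$ with $\sum_i\langle a_i,y_i-x\rangle\le\langle\mu,r\rangle$ on $A$. Each $r_i$ can be increased freely, so $\mu\ge0$. Put $\lambda_i=\mu_i+\varepsilon\sum_j\mu_j$. Letting each $r_i$ decrease to its bound gives
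$$\sum_i\langle a_i,y_i-x\rangle\le\sum_i\lambda_iu_i(y_i)\qquad\forall x\in D,\ \forall y_1,\dots,y_p\in\mathbb R^n.\tag{1.2}$$

Take $x=\bar x$ and $y_j=\bar x$ for $j\ne i$. Then $\langle a_i,y-\bar x\rangle\le\lambda_i(f_i(y)-f_i(\bar x))$ for all $y\in\mathbb R^n$. Hence $a_i=\lambda_i\xi_i$ for some $\xi_i\in\partial f_i(\bar x)$: if $\lambda_i>0$ we divide, and if $\lambda_i=0$ then $a_i=0$ and any subgradient will do. In particular $\mu\neq0$, since otherwise all the $\lambda_i$ and $a_i$ would vanish too. So $\lambda\in P$, and $\lambda\in P^\circ$ if $\varepsilon>0$.

Finally, (1.2) with $y_1=\dots=y_p=\bar x$ reads $\langle\lambda,\xi[x-\bar x]\rangle\ge0$ for all $x\in D$. □

**LEMMA 1.2.** *Let $\bar x,z\in D$ and $f(z)\le f(\bar x)$. Then there is $x\in D$ such that, for every $i$ and every $\eta_i\in\partial f_i(x)$,*
$$\langle\eta_i,x-\bar x\rangle\le0,\quad\text{with strict inequality if } f_i(z)<f_i(\bar x).$$

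*Proof.* Put $x_s=\bar x+s(z-\bar x)$. Since $f_i(x_1)\le f_i(x_0)$, the continuous function $s\mapsto f_i(x_s)$ attains its minimum over $[0,1]$ at some $t_i>0$. Choose $t$ with $0<t<\min_it_i$, so small that $f_i(z)<f_i(x_t)$ whenever $f_i(z)<f_i(\bar x)$. For $\eta_i\in\partial f_i(x_t)$,
$$\frac{t_i-t}{t}\,\langle\eta_i,x_t-\bar x\rangle=\langle\eta_i,x_{t_i}-x_t\rangle\le f_i(x_{t_i})-f_i(x_t)\le0.$$
If $f_i(z)<f_i(\bar x)$, the last inequality is strict because $f_i(x_{t_i})\le f_i(z)<f_i(x_t)$. Take $x=x_t$. □

## 2. Relations

The definition of a subgradient gives
$$\xi[x-\bar x]\ \le\ u(x)\ \le\ \eta[x-\bar x]\qquad\forall\xi\in\partial f(\bar x),\ \forall\eta\in\partial f(x).\tag{2.1}$$
Note also that a vector lying below an element of $-P$ belongs to $-P$, and likewise for $-P^\circ$.

**THEOREM 2.1** ([1, Theorem 2.1]). *For convex $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ and convex $D$:*

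1. $sol(\mathrm{VVI})_1\subset sol(\mathrm{VVI})_2$.
2. $\mathit{PrEff}(\mathrm{VP})=\bigcup_{\lambda\in P^\circ}sol(\mathrm{VI})_\lambda\subset sol(\mathrm{VVI})_2\subset sol(\mathrm{VVI})_3\subset sol(\mathrm{MVVI})=\mathit{Eff}(\mathrm{VP})$.

*Proof.* Part 1 holds because $\partial f(\bar x)\ne\emptyset$. We prove part 2 from left to right.

Let $\bar x$ be properly efficient with constant $M$. Let $x\in D$ and $m=\max_iu_i(x)$. Efficiency gives $m\ge0$, and then proper efficiency gives $u_i(x)\ge-Mm$ for every $i$. Thus (1.1) holds with $\varepsilon=1/(pM)$. By Lemma 1.1, $\bar x\in sol(\mathrm{VI})_\lambda$ for some $\lambda\in P^\circ$.

The converse is Geoffrion's estimate [4]. Let $\bar x\in sol(\mathrm{VI})_\lambda$ with $\lambda\in P^\circ$, scaled so that $\sum_k\lambda_k=1$. By (2.1), $\langle\lambda,u(x)\rangle\ge0$ on $D$. If $x\in D$, $u_i(x)<0$ and $u_j(x)=\max_ku_k(x)$, then
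$$0<-\lambda_iu_i(x)\le\sum_{k\ne i}\lambda_ku_k(x)\le(1-\lambda_i)u_j(x).$$
So $u_j(x)>0$ and $-u_i(x)\le u_j(x)/\lambda_i$. Hence $\bar x$ is efficient, and properly so with $M=1/\min_k\lambda_k$.

If $\lambda\in P^\circ$, then $\langle\lambda,\cdot\rangle$ is negative on $-P$, so $sol(\mathrm{VI})_\lambda\subset sol(\mathrm{VVI})_2$. Exchanging quantifiers gives $sol(\mathrm{VVI})_2\subset sol(\mathrm{VVI})_3$. The two halves of (2.1) give
$$sol(\mathrm{VVI})_3\subset \mathit{Eff}(\mathrm{VP})\subset sol(\mathrm{MVVI}).$$

Finally, suppose $\bar x\in D$ is not efficient, so that $u(z)\in-P$ for some $z\in D$. Lemma 1.2 gives $x\in D$ with $\eta[x-\bar x]\in-P$ for every $\eta$ in the nonempty set $\partial f(x)$. Hence $\bar x\notin sol(\mathrm{MVVI})$. □

The next example shows that the step $t$ in Lemma 1.2 has to depend on the objectives.

**EXAMPLE 2.1.** Let $D=[0,1]$, $\bar x=0$, $z=1$ and $0<\delta<1$, and put
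$$f_1(x)=-x,\qquad f_2(x)=\max\Big\{-\frac x\delta,\ \frac{x-1}{1-\delta}\Big\}.$$
Then $u(z)=(-1,0)$, $t_1=1$ and $t_2=\delta$. Every $x\in(0,\delta)$ shows that $\bar x\notin sol(\mathrm{MVVI})$. No $x\in(\delta,1]$ does, since $f_2'(x)>0$ there.

**THEOREM 2.2** ([1, Theorem 2.2]). *Under the assumptions of Theorem 2.1,*
$$
\begin{aligned}
sol(\mathrm{WVVI})_1\subset \mathit{WEff}(\mathrm{VP})&=\bigcup_{\lambda\in P}sol(\mathrm{VI})_\lambda=\bigcup_{\lambda\in P}sol(\mathrm{MVI})_\lambda\\
&=sol(\mathrm{WVVI})_2=sol(\mathrm{WVVI})_3=sol(\mathrm{WMVVI}).
\end{aligned}
$$

*Proof.* Call the two unions $S$ and $S'$, in that order. Weak efficiency is (1.1) with $\varepsilon=0$, and $\langle\lambda,\cdot\rangle$ is negative on $-P^\circ$ for $\lambda\in P$. Together with Lemma 1.1 and the left half of (2.1), this gives
$$\mathit{WEff}(\mathrm{VP})\subset S\subset sol(\mathrm{WVVI})_2\subset sol(\mathrm{WVVI})_3\subset \mathit{WEff}(\mathrm{VP}).$$
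So these four sets coincide. They contain $sol(\mathrm{WVVI})_1$ because $\partial f(\bar x)\ne\emptyset$. By (2.1) and (F1), they are contained in both $S'$ and $sol(\mathrm{WMVVI})$.

If $\bar x\in D$ is not weakly efficient, Lemma 1.2 gives $x\in D$ with $\eta[x-\bar x]\in-P^\circ$ for every $\eta\in\partial f(x)$. Hence $\bar x$ lies in neither $S'$ nor $sol(\mathrm{WMVVI})$. □

## 3. Special cases

Giannessi's relations follow at once. A subscript $\nabla$ marks the problem in which subgradients are replaced by gradients.

**PROPOSITION 3.1** ([2]). *If $D$ is convex and the $f_i:\mathbb R^n\to\mathbb R$ are convex and differentiable, then*
$$sol(\mathrm{VVI})_\nabla\subset sol(\mathrm{MVVI})_\nabla=\mathit{Eff}(\mathrm{VP})\subset \mathit{WEff}(\mathrm{VP})=sol(\mathrm{WVVI})_\nabla .$$

*Proof.* Here $\partial f_i(x)=\{\nabla f_i(x)\}$, so the three problems $(\mathrm{VVI})_k$ all become $(\mathrm{VVI})_\nabla$, and likewise for the weak problems. Apply Theorems 2.1 and 2.2, noting that $P^\circ\subset P$. □

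**REMARK 3.1.** The proof that $\bar x$ is efficient if and only if it solves (MVVI) uses no separation in $D$ and only the segments that start at $\bar x$. For convex $f_i:\mathbb R^n\to\mathbb R$, this equivalence therefore holds whenever $D$ is star-shaped at $\bar x$. Star-shaped domains are also the setting of [9].
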